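# Unit Root Testing with Least Favorable Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case effect of heteroskedasticity on the local power of unit root tests is determined for a first-order autoregression with a bounded initial value and an unknown trend of bounded variation. The standardized errors are independent and symmetric, with bounded fourth moments and densities. The volatilities form an arbitrary unknown sequence in $[1,R]$, where $\log R=o(T/\log T)$. The detection boundary for $1-\rho$ is of exact order $\sqrt{1+\log R}/T$. If $R\to\infty$, the maximin power at $\rho=1-h\sqrt{2+2\log R}/T$ converges to $\Phi(z_\alpha+h)$. This envelope is attained by a pooled statistic of self-normalized blocks with standard normal critical values. No test has nontrivial local power that is free of the variance profile, and time-transformed tests need $T(1-\rho)$ to be at least of order $R^2$ in the worst case.

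## 1 Introduction

The innovation variances of many economic time series change over time, which distorts the size of Dickey–Fuller tests (Cavaliere, 2005). Several remedies are available. Cavaliere and Taylor (2008a) used the wild bootstrap, and Rho and Shao (2018) used a dependent version of it. Cavaliere and Taylor (2008b) transformed the time axis with the estimated variance profile, while Beare (2018) rescaled the increments with a kernel estimator. Campbell and Dufour (1995) obtained exact tests from signs. So and Shin (1999) used the sign of the lagged level as an instrument, and Ibragimov et al. (2020) combined this instrument with a volatility correction in predictive regressions.

Less is known about power. Boswijk and Zu (2018) extended the Gaussian power envelope of Elliott et al. (1996) to a given volatility process and attained it adaptively under regularity conditions. Their envelope changes with the volatility process, and it does not say how much power can be guaranteed in advance.

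Otto (2020) proposed two pooled block tests for series with heteroskedastic errors and an unknown slowly varying trend. The small-$b$ test has normal critical values, but it detects only alternatives at distance $1/\sqrt{BT}$, where $B=o(T)$ is the blocklength. The fixed-$b$ test works at distance $1/T$, and its stated local power is the same for every variance profile. We ask how far such a guarantee can go.

Let $R$ bound the ratio of the largest to the smallest volatility. We show that the smallest limiting Fisher information is exactly $1/(1+\log R)$ times its homoskedastic value. Hence, no test has a nontrivial profile-free local power function, and the fixed-$b$ statement must be corrected under local alternatives.

The main result is the exact maximin power envelope as $R\to\infty$, for independent symmetric errors and slowly varying trends. The unavoidable loss in detectable distance is of order $\sqrt{\log R}$, whereas time-transformed tests lose at least a factor of order $R^2$. The test that attains the envelope needs no regularity of the volatility sequence, which may jump at every date. For bounded $R$, it has normal critical values and detects alternatives at distance $1/T$. To our knowledge, neither the worst-case rate nor its constant has been determined before.

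Section 2 contains the bounds on power, and Section 3 constructs the optimal test. Skewed errors are considered in Section 4, and Section 5 concludes. All proofs are in the Appendix. We write $W$ for a standard Brownian motion, $\Phi$ for the standard normal distribution function, and $\operatorname{med}$ for the median of three numbers. The level $\alpha\in(0,1)$ is fixed, and $z_\alpha=\Phi^{-1}(\alpha)$.

## 2 The least favorable variance profile

We observe $y_0,\dots,y_T$, where

$$y_t=d_t+x_t,\qquad x_t=\rho x_{t-1}+u_t,$$

and test $\rho=1$ against $\rho<1$. All model components may depend on $T$, as may the bounds $\Lambda\ge1$ and $R\ge1$ below. The constant $\kappa\ge3$ is fixed.

**Assumption 1 (trend and initial value).** *The quantities $d_t$ and $x_0$ are nonstochastic, and $|x_0|+\sum_{t=1}^T|\Delta d_t|\le\Lambda$.*

**Assumption 2 (errors).** *We have $u_t=\sigma_t\epsilon_t$ with nonstochastic $\sigma_t\in[1,R]$. The $\epsilon_t$ are independent and symmetric about zero, with $E[\epsilon_t^2]=1$, $E[\epsilon_t^4]\le\kappa$, and densities bounded by $\kappa$.*

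The piecewise Lipschitz trends $d(t/T)$ of Otto (2020) satisfy Assumption 1 with a constant $\Lambda$. Let $\mathcal P_T(\rho)$ be the set of laws permitted by both assumptions. The *Gaussian submodel* is the case $d_t=x_0=0$ and $\epsilon_t\sim\mathcal N(0,1)$. Local alternatives are written as

$$\rho_h=1-\frac{h\sqrt K}{T},\qquad K=2+2\log R .$$

Suppose that $\sigma_t=\sigma(t/T)$ for a càdlàg function $\sigma$. In the Gaussian submodel, the Fisher information for $T(1-\rho)$ at the unit root is $T^{-2}\sum_t\sum_{s<t}\sigma_s^2/\sigma_t^2$. It converges to

$$\mathcal I(\sigma)=\int_0^1\frac{\int_0^r\sigma^2(s)\,ds}{\sigma^2(r)}\,dr,$$

which equals $1/2$ under homoskedasticity.

**Theorem 1.** *Let $R\ge1$ and $\sigma_R^2(r)=\operatorname{med}\{1,e^{Kr-1},R^2\}$.*

*(a) Every measurable $\sigma:[0,1]\to[1,R]$ satisfies*

$$\mathcal I(\sigma)\ge\frac1{2+2\log R},$$

*with equality if and only if $\sigma=\sigma_R$ almost everywhere.*

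*(b) Consider the Gaussian submodel with $\sigma_t=\sigma_R(t/T)$. For every $T$ and every $\rho_h\in[0,1]$, the power of any test at $\rho_h$ exceeds its null rejection probability by at most $(h/2)e^{K/(2T)}$.*

The least informative profile is thus constant at both ends of the sample and grows exponentially in between.

Suppose that a test has asymptotic level $\alpha$ for each continuous positive $\sigma$, and that its limiting power under $T(1-\rho)\to c$ does not depend on $\sigma$. By part (b), this power is at most $\alpha+c/(2\sqrt K)$ for every $R$, and so it is at most $\alpha$.

Theorems 3(b) and 4(b) of Otto (2020) state a limit that is free of $\sigma$ and whose rejection probability tends to one as $c\to\infty$. They therefore cannot hold for all $c>0$ and all profiles. The reason is that the time transformation restores a Brownian motion but makes the speed of mean reversion time-varying. The argument does not affect the case $c=0$.

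For large $R$, the bound in Theorem 1(b) can be sharpened.

**Theorem 2.** *Let $R\to\infty$ and $K=o(T)$, and fix $h>0$. In the Gaussian submodel with $\sigma_t=R^{t/T}$, every sequence of tests $\varphi_T$ with $\limsup E_{\rho=1}[\varphi_T]\le\alpha$ satisfies*

$$\limsup_{T\to\infty}E_{\rho_h}[\varphi_T]\le\Phi(z_\alpha+h).$$

Both bounds hold for tests that know the volatility and the trend. They therefore carry over to larger models, including those with short-run dynamics.

Time-transformed tests are far from these bounds. Let $\bar\sigma^2=\int_0^1\sigma^2(s)\,ds$ and $\eta(r)=\bar\sigma^{-2}\int_0^r\sigma^2(s)\,ds$, and let $Y_T$ interpolate the points $(t/T,T^{-1/2}y_t)$ linearly. We call $\varphi_T$ *time-transformed* if

$$\varphi_T-\psi(\bar\sigma^{-1}Y_T\circ\eta^{-1})\overset{p}{\to}0$$

under $\rho=1$ in the Gaussian submodel, for every positive step function $\sigma$. Here, $\psi:C[0,1]\to[0,1]$ is a measurable map that does not depend on $\sigma$, is continuous at almost every Brownian path, and satisfies $E[\psi(W)]=\alpha$. The null limit of the fixed-$b$ test in Otto (2020) is derived from such a representation.

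**Theorem 3.** *Let $c=c_R\ge1$ satisfy $c=o(R^2)$ as $R\to\infty$. Let $\sigma(r)=1$ for $r<1-c^{-1/2}R^{-1}$, and $\sigma(r)=R$ otherwise. In the Gaussian submodel, every time-transformed test satisfies*

$$\lim_{R\to\infty}\lim_{T\to\infty}E_{\rho=1-c/T}[\varphi_T]=\alpha .$$

## 3 A pooled statistic of self-normalized blocks

Let $N=\lfloor T/B\rfloor$ and $n=N-1$, and consider the non-overlapping blocks $I_j=\{(j-1)B+1,\dots,jB\}$, $j=1,\dots,N$.

**Assumption 3 (blocklength).** *$(\Lambda^2+\log T)/B\to0$ and $BK/T\to0$.*

Such a blocklength exists whenever $K(\Lambda^2+\log T)=o(T)$. For example, $B=\lfloor T^{0.7}\rfloor$ covers every constant $\Lambda$ and all $R$ with $\log R=o(T^{0.3})$. The test uses no other information on $R$ or $\Lambda$.

Define

$$\hat Q_j=\sum_{t\in I_j}(\Delta y_t)^2,\quad \hat V_j=\sum_{i\le j}\hat Q_i,\quad \hat e_j=\frac{y_{jB}-y_{(j-1)B}}{\hat Q_j^{1/2}},\quad \hat Z_j=\frac{y_{jB}-y_0}{\hat V_j^{1/2}} .$$

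Ratios with a zero denominator are set to one, and $\operatorname{sign}(0)=1$. The test correlates the block increment $\hat e_{j+1}$ with an instrument that has the sign of $\hat Z_j$. The target size $\gamma_j>0$ of the instrument is given by

$$\gamma_j^2=\min\{\hat Z_j^2,\sqrt n\}+\delta_j^2,\qquad \delta_j=\Big(1+\log\frac{\hat V_j}{\hat V_{\lceil j/2\rceil}}\Big)^{-1/8}.$$

The first term is efficient under exponential volatility. The second vanishes in that case, but it keeps the instrument active when the variance does not grow.

To obtain a normal limit, we fix the total of the squared instruments in advance. Let $A_0=n$, and, for $j=1,\dots,n$, let

$$A_j=\operatorname{med}\Big\{\frac{n-j}2,\ A_{j-1}-\gamma_j^2,\ 2(n-j)\Big\},\qquad g_j=\operatorname{sign}(\hat Z_j)\sqrt{A_{j-1}-A_j}.$$

The instrument $g_j$ depends only on $y_0,\dots,y_{jB}$. Since $A_n=0$ and $(n-j+1)/2\le A_{j-1}\le2(n-j+1)$, the three cases of the median give

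$$\sum_{j=1}^ng_j^2=n,\qquad \min\{\gamma_j^2,1/2\}\le g_j^2\le\max\{\gamma_j^2,2\}.\tag{1}$$

The idea of fixing the accumulated conditional variance is taken from Lai and Siegmund (1983), and Hadad et al. (2021) allocate such a total over a sample of fixed size. Our statistic is

$$\tau=\frac1{\sqrt n}\sum_{j=1}^ng_j\hat e_{j+1},$$

and the test rejects if $\tau<z_\alpha$. It is invariant to the location and scale of the data.

To describe its power, let

$$Q_j=\sum_{t\in I_j}u_t^2,\qquad V_j=\sum_{i\le j}Q_i,\qquad v_j=\sum_{t=1}^{jB}\rho^{2(jB-t)}u_t^2,$$

$$\xi_j=v_j^{-1/2}\sum_{t=1}^{jB}\rho^{jB-t}u_t,\qquad r_j=\frac{v_j}{V_j}\le1,\qquad b_j=\frac{NQ_{j+1}}{Kv_j}.$$

Here, $\xi_j$ is the standardized state, and $b_j$ is the rescaled rate at which new variance arrives. The next two lemmas hold along any sequence of laws in $\mathcal P_T(\rho_h)$, for fixed $h\ge0$ and under Assumption 3.

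**Lemma 1.** *There are random variables $M_T\overset d\to\mathcal N(0,1)$ such that $\tau=M_T$ if $h=0$. If $h>0$, then, with probability tending to one,*

$$\tau\le M_T-(1-o(1))\Gamma_T+o(1),\qquad \Gamma_T=\frac1n\sum_{j=1}^n|g_j|\min\big\{h|\xi_j|b_j^{-1/2},\sqrt n\big\}.$$

Power is therefore lost when variance grows quickly. The range $R$ limits the total growth, however irregular the volatility is. Consider the event $\mathcal A=\{\min_jQ_j\ge B/2,\ V_N\le2NBR^2\}$, whose probability tends to one by Lemma A.1.

**Lemma 2.** *Fix $a\in(0,1)$ and $L>0$. On $\mathcal A$, for all large $T$,*

$$\text{(a)}\quad\frac1n\sum_{an\le j\le n}\min\{b_j,L\}\le(1+o(1))\Big(1+\frac{3h}{\sqrt K}+\frac{\log(2/a)}K\Big),$$

$$\text{(b)}\quad\frac1n\sum_{j=1}^n(1-r_j)\min\{b_j,L\}\le\frac{4h}{\sqrt K}.$$

These inequalities lead to uniform power guarantees.

**Theorem 4.** *Let Assumption 3 hold.*

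*(a) For every $z$, $\ \sup_{P\in\mathcal P_T(1)}|P(\tau<z)-\Phi(z)|\to0$.*

*(b) For every $\beta<1$ there is an $h_0$, depending only on $(\alpha,\beta,\kappa)$, such that, for each fixed $h\ge h_0$,*

$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T(\rho_h)}P(\tau<z_\alpha)\ge\beta .$$

*(c) If $R\to\infty$, then, for each fixed $h>0$,*

$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T(\rho_h)}P(\tau<z_\alpha)\ge\Phi(z_\alpha+h).$$

The maximin power envelope is

$$\Pi_T(h)=\sup\Big\{\inf_{P\in\mathcal P_T(\rho_h)}E_P[\varphi]\ :\ \sup_{P\in\mathcal P_T(1)}E_P[\varphi]\le\alpha\Big\},$$

where $\varphi$ ranges over all tests. Combining the two sections gives the main result.

**Theorem 5.** *Let $K(\Lambda^2+\log T)=o(T)$.*

*(a) We have $\limsup_T\Pi_T(h)\le\alpha+h/2$ for all $h>0$, and $\liminf_T\Pi_T(h)\to1$ as $h\to\infty$.*

*(b) If $R\to\infty$, then $\Pi_T(h)\to\Phi(z_\alpha+h)$ for every $h>0$.*

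Part (a) identifies the detection boundary $\sqrt{1+\log R}/T$. In part (b), one test attains the envelope at all $h$. The upper bound comes from a single known smooth profile without a trend. To first order, the worst case is thus unchanged by the trend, by roughness of the volatility, and by ignorance of both.

## 4 Testing under skewed errors

Symmetry allows a few observations to dominate a block without biasing $\hat e_j$. For fixed $R$, as in Otto (2020), it is not needed for size control if the blocks are long enough.

**Theorem 6.** *Let $\rho=1$, let $R$ be fixed, and let Assumptions 1 and 3 hold with $B/\sqrt T\to\infty$. Let $u_t=\sigma_t\epsilon_t$ with nonstochastic $\sigma_t\in[1,R]$, where the $\epsilon_t$ are independent with $E[\epsilon_t]=0$, $E[\epsilon_t^2]=1$, and $E[\epsilon_t^4]\le\kappa$. Then, $\tau\overset d\to\mathcal N(0,1)$.*

## 5 Conclusion

Heteroskedasticity can be removed from the null distribution of a unit root test, but not from its local power. Under Assumptions 1–3, its worst-case cost is a factor of order $\sqrt{1+\log R}$ in detectable distance, and a block test attains the exact maximin envelope as $R\to\infty$.

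The results are asymptotic and concern local alternatives. The upper bounds on power extend to models with skewed or serially correlated errors, but attainment is proved only for independent symmetric errors. For fixed $R$, we obtain the exact minimal information and the order of the boundary, but not the exact envelope.

## Appendix: Proofs

### A.1 Auxiliary results

Write $\theta=1-\rho$. Uniform statements are proved along an arbitrary sequence of laws. Assumption 3 implies $n/K\to\infty$ and, for $\rho=\rho_h$, that $\theta B\to0$. The letter $C$ denotes constants that do not depend on $T$ or $j$.

When studying $\tau$, we move $\rho^tx_0$ from $x_t$ into $d_t$ and subtract $y_0$. We may thus assume that $x_0=d_0=0$ and $\sum_t|\Delta d_t|\le\Lambda$. Then, $|d_t|\le\Lambda$ and $x_{jB}=\sqrt{v_j}\,\xi_j$. Put $\Lambda_j=\sum_{t\in I_j}|\Delta d_t|$.

As in Efron (1969), we condition on the absolute errors. Let $P^*$ and $E^*$ denote probability and expectation given $|u_1|,\dots,|u_T|$. Under $P^*$, the signs $s_t$ of the errors are independent and uniform on $\{-1,1\}$, while $Q_j,V_j,v_j,r_j,b_j$ are constants. Statements under $P^*$ refer to an arbitrary sequence of conditioning values in $\mathcal A$. They therefore hold uniformly on $\mathcal A$, and they transfer to $P$ once $P(\mathcal A)\to1$ is shown.

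For sums $\xi=\sum_ta_ts_t$ and $\xi'=\sum_ta'_ts_t$ with variances at most one, direct expansion and Hoeffding's inequality give

$$E^*[\xi^4]\le3,\qquad P^*(|\xi|>x)\le2e^{-x^2/2},\qquad \operatorname{Cov}^*(\xi^2,\xi'^2)\le2(E^*[\xi\xi'])^2.\tag{A.1}$$

For independent $Y_t\ge0$, Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives

$$P\Big(\sum_tY_t\le\frac12\sum_tE[Y_t]\Big)\le\exp\Big(-\frac{(\sum_tE[Y_t])^2}{8\sum_tE[Y_t^2]}\Big).\tag{A.2}$$

We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks). The sum of a martingale difference array converges to $\mathcal N(0,s^2)$ if the sum of its conditional variances tends in probability to a constant $s^2$ and the sum of its fourth moments tends to zero.

For $0<s\le1$, let $\mathcal G(s)$ be the event that at most $s^{1/8}n$ indices $j\le n$ satisfy $|\xi_j|<s$.

**Lemma A.1.** *Let Assumptions 1–3 hold, with $\rho=\rho_h$ and $h\ge0$ fixed.*

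*(a) $P(\mathcal A)\to1$.*

*(b) $P(\mathcal G(s))\ge1-3\kappa s^{1/8}$ for all $0<s\le1$.*

*(c) Fix $a\in(0,1)$. With $P^*$-probability tending to one, uniformly in $j$,*

$$\hat V_j/V_j=1+o(1),\qquad|\hat Z_j-\sqrt{r_j}\,\xi_j|\le o(1)(1+|\xi_j|),$$

*and $|g_j|\ge K^{-1/8}/C_a$ for all $j\ge an$, where $C_a$ depends only on $a$.*

*Proof.* (a) We have $\epsilon_t^2\le u_t^2\le R^2\epsilon_t^2$. By (A.2) and Chebyshev's inequality, $P(\mathcal A^c)\le Ne^{-B/(8\kappa)}+\kappa/(NB)\to0$.

(b) Write $S=x_{jB}/\sqrt{E[v_j]}=\sum_ta_t\epsilon_t$, where $\sum_ta_t^2=1$, and let $\bar a=\max_t|a_t|$. The density of $S$ is at most $\kappa/\bar a$, so $P(|S|<x)\le2\kappa x/\bar a$. The Berry–Esseen inequality gives $P(|S|<x)\le x+2\kappa\bar a$. Using the first bound if $\bar a\ge\sqrt x$ and the second otherwise, we obtain $P(|S|<x)\le x+2\kappa\sqrt x$. Hence,

$$P(|\xi_j|<s)\le P(v_j>E[v_j]/s)+P(|S|<\sqrt s)\le s+s^{1/2}+2\kappa s^{1/4}\le3\kappa s^{1/4}.$$

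Now apply Markov's inequality to the number of such indices.

(c) By (A.1), with $P^*$-probability at least $1-2/T$, we have $x_t^2\le4\log T\cdot E^*[x_t^2]$ for all $t$. Moreover, $\theta\sum_{t\le jB}E^*[x_t^2]\le V_j$. Since $\Delta y_t=u_t-\theta x_{t-1}+\Delta d_t$, the triangle inequality gives

$$|\hat V_j^{1/2}-V_j^{1/2}|\le2\sqrt{\theta V_j\log T}+\Lambda=o(V_j^{1/2}),$$

where we used $V_j\ge B/2$. The second claim follows from $\hat Z_j=(\sqrt{v_j}\,\xi_j+d_{jB})/\hat V_j^{1/2}$.

Finally, on $\mathcal A$,

$$V_N/V_j\le4R^2N/j\le8R^2n/j.\tag{A.3}$$

For $j\ge an$, it follows that $\hat V_j/\hat V_{\lceil j/2\rceil}\le32R^2/a$, so $\delta_j\ge(K+\log(32/a))^{-1/8}$. By (1), $|g_j|\ge\min\{\delta_j,2^{-1/2}\}$. ∎

**Lemma A.2.** *Let $n\to\infty$, and let each $e_{j+1}$ be independent of $(g_1,\dots,g_j,e_2,\dots,e_j)$. Suppose that $\max_j|\operatorname{Var}[e_j]-1|\to0$, that $E[e_j^4]\le C$, and that $|E[e_j]|\le\mu+\mu_j$ for nonnegative numbers with $\sqrt n\,\mu+\sum_j\mu_j\to0$. Then, $n^{-1/2}\sum_jg_je_{j+1}\overset d\to\mathcal N(0,1)$.*

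*Proof.* By (1), $\sum_j|g_j|\le n$ and $|g_j|\le\sqrt n$. Centering the $e_j$ therefore changes the statistic by at most $\sqrt n\,\mu+\sum_j\mu_j$. The centered terms are martingale differences whose conditional variances sum to $1+o(1)$. Since $g_j^2\le\sqrt n+1$, their fourth moments sum to $O(n^{-1/2})$. ∎

### A.2 Proof of Theorem 1

(a) Let $q=1/K$. For $v>0$, define

$$s_0(v)=\operatorname{med}\{1,v/q,R^2\},\qquad \ell(v)=\frac{\max\{2q-v/s_0(v),0\}}{s_0(v)}.$$

We claim that

$$v/s+\ell(v)s\ge2q\qquad\text{for all }s\in[1,R^2],\tag{A.4}$$

with equality only if $s=s_0(v)$. If $v>2qR^2$, then $v/s>2q$. Otherwise, the left-hand side is strictly convex in $s$ and equals $2q$ at $s_0=s_0(v)$, where its derivative is $2(q-v/s_0)/s_0$. This derivative is positive only if $s_0=1$ and negative only if $s_0=R^2$. Thus, $s_0$ is the unique minimizer on $[1,R^2]$, which proves (A.4).

Integrating over $[0,q]$, $[q,qR^2]$, and $[qR^2,2qR^2]$ yields

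$$\int_0^\infty\ell(v)\,dv=\tfrac32q^2+2q^2\log R+\tfrac12q^2=q .$$

Let $S(r)=\int_0^r\sigma^2(s)\,ds$. Applying (A.4) with $v=S(r)$ and $s=\sigma^2(r)$ gives

$$\mathcal I(\sigma)\ge2q-\int_0^{S(1)}\ell(v)\,dv\ge q .$$

Equality requires $S'=s_0(S)$ almost everywhere, with $S(0)=0$. Since $s_0$ is Lipschitz, this equation has a unique solution, and its derivative is $\sigma_R^2$. Conversely, for $\sigma_R$, the ratio $S/\sigma^2$ equals $r$ on $[0,q]$, $q$ on $[q,1-q]$, and $r-1+2q$ on $[1-q,1]$. Its integral is $q$.

(b) In the Gaussian submodel, the Kullback–Leibler divergence of the law under $\rho\in[0,1]$ from the null law is

$$\mathrm{KL}=\frac{\theta^2}2\sum_{t=1}^T\frac{E_\rho[x_{t-1}^2]}{\sigma_t^2}\le\frac{\theta^2}2\sum_{t=1}^T\sum_{s<t}\frac{\sigma_s^2}{\sigma_t^2}.\tag{A.5}$$

The function $\log\sigma_R^2$ is nondecreasing and $K$-Lipschitz. For $r\in[(t-1)/T,t/T]$, we thus have $\sigma_t^2\ge\sigma_R^2(r)$ and $T^{-1}\sum_{s<t}\sigma_s^2\le e^{K/T}S(r)$. Hence,

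$$\mathrm{KL}\le\tfrac12\theta^2T^2e^{K/T}\mathcal I(\sigma_R)=\tfrac12h^2e^{K/T}.$$

Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$. ∎

### A.3 Proof of Theorem 2

Let $\lambda=R^{-1/T}$ and $\tilde x_t=x_t/\sigma_t$, with $\tilde x_0=0$. Under the null, $\tilde x_t=\lambda\tilde x_{t-1}+\epsilon_t$, where $1-\lambda^2\sim K/T$. This is a moderately integrated process in the sense of Phillips and Magdalinos (2007). The log-likelihood ratio is

$$-\theta\lambda\sum_{t=1}^T\tilde x_{t-1}\epsilon_t-\frac12J_T,\qquad J_T=\theta^2\lambda^2\sum_{t=1}^T\tilde x_{t-1}^2 .$$

We have $E[\tilde x_t^2]=(1-\lambda^{2t})/(1-\lambda^2)$ and $0\le E[\tilde x_s\tilde x_t]\le\lambda^{|t-s|}/(1-\lambda^2)$. By Gaussianity,

$$E[J_T]=\frac{\theta^2\lambda^2(T-O(T/K))}{1-\lambda^2}\to h^2,\qquad \operatorname{Var}[J_T]\le\frac{4\theta^4T}{(1-\lambda^2)^3}=O(K^{-1}).$$

The fourth moments of the martingale terms sum to at most $9T\theta^4(1-\lambda^2)^{-2}=O(T^{-1})$. The log-likelihood ratio therefore converges to $\mathcal N(-h^2/2,h^2)$ under the null. By Le Cam's third lemma, it converges to $\mathcal N(h^2/2,h^2)$ under $\rho_h$. The Neyman–Pearson lemma gives the bound. ∎

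### A.4 Proof of Theorem 3

Fix $R>1$. By (A.5), the divergence is bounded in $T$, so the alternatives are contiguous to the null. The representation of $\varphi_T$ thus also holds under $\rho=1-c/T$.

The normalized partial sums of $u_t$ converge weakly to $G(r)=\int_0^r\sigma(s)\,dW(s)$. By summation by parts, $Y_T$ converges weakly to

$$J(r)=G(r)-c\int_0^re^{-c(r-s)}G(s)\,ds .$$

By contiguity, the law of $J$ is absolutely continuous with respect to that of $G$. Moreover, $\bar\sigma^{-1}G\circ\eta^{-1}$ is a standard Brownian motion. The limiting power is therefore $E[\psi(\bar\sigma^{-1}J\circ\eta^{-1})]$.

Let $a=c^{-1/2}R^{-1}$. Splitting the integral at $1-a$ gives

$$\sup_r|J(r)-G(r)|\le\sup_{r\le1-a}|G(r)|+ca\sup_{r\le1}|G(r)|.$$

By Doob's inequality and $\bar\sigma^2\ge aR^2$,

$$\bar\sigma^{-1}E\Big[\sup_r|J(r)-G(r)|\Big]\le2(\sqrt c/R)^{1/2}+2\sqrt c/R\to0$$

as $R\to\infty$. Hence, $\bar\sigma^{-1}J\circ\eta^{-1}$ converges weakly to $W$, and the limiting power tends to $E[\psi(W)]=\alpha$. ∎

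### A.5 Proof of Lemma 1

We work under $P^*$. For $\mathbf z\in\mathbb R^B\setminus\{0\}$, let $f(\mathbf z)=\mathbf 1'\mathbf z/\|\mathbf z\|$, with the Euclidean norm. Let $\mathbf u_j$ and $\mathbf d_j$ collect $u_t$ and $\Delta d_t$ for $t\in I_j$. The vector of increments $\Delta y_t$ in block $j$ is

$$\mathbf w_j-\theta x_{(j-1)B}\,\mathbf p,\qquad\mathbf w_j=H\mathbf u_j+\mathbf d_j,\qquad\mathbf p=(1,\rho,\dots,\rho^{B-1})'.$$

Here, $H$ is lower triangular with unit diagonal and $H_{kl}=-\theta\rho^{k-l-1}$ for $k>l$. Define $e_j=f(\mathbf w_j)$ and $M_T=n^{-1/2}\sum_jg_je_{j+1}$. If $h=0$, then $\tau=M_T$.

*Step 1: the limit of $M_T$.* Let $\omega=\theta B+\Lambda\sqrt{2/B}\to0$. The matrix $H$ differs from the identity by at most $\theta B$ in operator norm. Thus, $\|H\mathbf u_j\|$ and $\|\mathbf w_j\|$ both lie between $(1-\omega)\sqrt{Q_j}$ and $(1+\omega)\sqrt{Q_j}$.

The entries of $\mathbf 1'H$ are $\rho^{B-l}\in[1-\omega,1]$. Hence, $\zeta_j=\mathbf 1'H\mathbf u_j/\sqrt{Q_j}$ is a weighted sum of signs with variance in $[(1-\omega)^2,1]$. Comparing numerators and denominators gives

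$$|e_j-\zeta_j|\le C\omega(1+|\zeta_j|),\qquad|e_j-f(H\mathbf u_j)|\le C\Lambda_jB^{-1/2}(1+|\zeta_j|).$$

The first bound and (A.1) show that $\operatorname{Var}^*[e_j]=1+O(\omega)$ and $E^*[e_j^4]\le C$. Since $f$ is odd, $E^*[f(H\mathbf u_j)]=0$, and the second bound gives $|E^*[e_j]|\le C\Lambda_jB^{-1/2}$. Each $e_j$ depends only on the errors in block $j$. Lemma A.2 with $\mu=0$ yields $M_T\overset d\to\mathcal N(0,1)$.

*Step 2: the drift within a block.* By (A.1), $\max_j|\zeta_j|\le2\sqrt{\log T}$ with probability tending to one. On this event, $\max_j|e_j|+1=o(\sqrt B)$.

Fix $j\le n$, and put $\mathbf z(m)=\mathbf w_{j+1}+m\mathbf p$ and $F(m)=f(\mathbf z(m))$. Since $f(\mathbf p)\ge(1-\omega)\sqrt B>|e_{j+1}|$, the vector $\mathbf w_{j+1}$ is not a multiple of $\mathbf p$. Thus, $\mathbf z(m)$ never vanishes, and

$$F'(m)=\frac{\mathbf 1'\mathbf p-F(m)\,\mathbf p'\mathbf z(m)/\|\mathbf z(m)\|}{\|\mathbf z(m)\|}.\tag{A.6}$$

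Whenever $|F(m)-F(0)|\le1$, the numerator is at least $(1-\omega)B-|F(m)|\sqrt B=(1-o(1))B$. As $m$ increases from zero, $F$ therefore increases until it reaches $F(0)+1$, if it ever does, and it cannot fall below that level afterwards. The symmetric statement holds for $m<0$.

For $|m|\le\sqrt{Q_{j+1}}/B$, the denominator of (A.6) is at most $(1+\omega+B^{-1/2})\sqrt{Q_{j+1}}$. Consequently, uniformly in $j$ and $m\in\mathbb R$,

$$\operatorname{sign}(m)\big(F(m)-F(0)\big)\ge(1-o(1))\min\{|m|BQ_{j+1}^{-1/2},1\}.\tag{A.7}$$

*Step 3: summation.* We have $\hat e_{j+1}-e_{j+1}=F(-\theta x_{jB})-F(0)$. Put $D_j=\min\{\theta B|x_{jB}|Q_{j+1}^{-1/2},1\}$. If $|x_{jB}|>\Lambda$, then $g_j$ has the sign of $x_{jB}$, and (A.7) gives

$$g_j(\hat e_{j+1}-e_{j+1})\le-(1-o(1))|g_j|D_j .$$

Suppose instead that $|x_{jB}|\le\Lambda$. For $|m|\le\theta\Lambda$, we have $\|m\mathbf p\|=o(1)$, so (A.6) gives $|F'(m)|\le2B/\|\mathbf z(m)\|\le C\sqrt B$. Both $|\hat e_{j+1}-e_{j+1}|$ and $D_j$ are then at most $C\theta\Lambda\sqrt B$. Since $\sum_j|g_j|\le n$,

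$$\tau-M_T\le-\frac{1-o(1)}{\sqrt n}\sum_{j=1}^n|g_j|D_j+C\theta\Lambda\sqrt{nB}.$$

The last term is at most $Ch\Lambda\sqrt{K/T}$, which tends to zero by Assumption 3. Finally,

$$\sqrt n\,\theta B|x_{jB}|Q_{j+1}^{-1/2}=h|\xi_j|b_j^{-1/2}\cdot\frac{B\sqrt{nN}}T,$$

and $B\sqrt{nN}/T\to1$. ∎

### A.6 Proof of Lemma 2

Let $U_j=\rho^{-2jB}v_j=\sum_{t\le jB}\rho^{-2t}u_t^2$. For large $T$, we have $\rho^{-2T}\le e^{3h\sqrt K}$, and therefore

$$V_j\le U_j\le e^{3h\sqrt K}V_j,\qquad\frac{U_{j+1}}{U_j}\ge1+\frac{Kb_j}N,\qquad\frac{V_{j+1}}{V_j}=1+r_j\frac{Kb_j}N.\tag{A.8}$$

For $r\in[0,1]$ and $x=Kb/N\ge0$, concavity of the logarithm gives

$$\log(1+x)-\log(1+rx)\ge\frac{(1-r)x}{1+x}\ge\frac{K(1-r)\min\{b,L\}}{N+KL}.\tag{A.9}$$

Note that $(N+KL)/n\to1$.

(a) By (A.8) and (A.3),

$$\sum_{an\le j\le n}\log\Big(1+\frac{Kb_j}N\Big)\le\log\frac{U_N}{U_{\lceil an\rceil}}\le3h\sqrt K+\log\frac{8R^2}a\le3h\sqrt K+K+\log\frac2a .$$

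Apply (A.9) with $r=0$.

(b) By (A.8),

$$\sum_{j=1}^n\Big[\log\Big(1+\frac{Kb_j}N\Big)-\log\Big(1+r_j\frac{Kb_j}N\Big)\Big]\le\log\frac{U_N}{V_N}-\log\frac{U_1}{V_1}\le3h\sqrt K .$$

Apply (A.9) with $r=r_j$. ∎

### A.7 Proof of Theorem 4

Part (a) is Lemma 1 with $h=0$. For the other parts, we bound $\Gamma_T$ from below under $P^*$, on the event of Lemma A.1(c).

(b) Fix $h\ge1$ and $0<s\le10^{-8}$, and apply Lemma 2 with $a=1/2$ and $L=40h$. Since $K\ge2$, the bound in Lemma 2(a) is at most $4h$ for large $T$. On $\mathcal G(s)$, each of the conditions

$$b_j\le40h,\qquad(1-r_j)\min\{b_j,40h\}\le40hK^{-1/2},\qquad|\xi_j|\ge s$$

thus fails for at most $n/10$ indices $j\in[n/2,n]$. At least $n/5$ such indices satisfy all three conditions. Consider one of them.

If $r_j\ge1/2$, then $|\hat Z_j|\ge s/2$ for large $T$, and (1) gives $|g_j|\ge s/2$. The $j$th summand of $\Gamma_T$ is then at least $(s/2)\min\{s\sqrt{h/40},\sqrt n\}$.

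If $r_j<1/2$, then $b_j\le80hK^{-1/2}$, and the summand is at least $C_{1/2}^{-1}K^{-1/8}\min\{s\sqrt{h/80}\,K^{1/4},\sqrt n\}$.

Since $n/K\to\infty$, it follows that $\Gamma_T\ge s^2\sqrt h/C$ for large $T$, with an absolute constant $C$. By Lemmas 1 and A.1,

$$\liminf_{T\to\infty}P(\tau<z_\alpha)\ge\Phi(z_\alpha+s^2\sqrt h/C)-3\kappa s^{1/8}.$$

Choose first $s$ small and then $h_0$ large.

(c) Now $K\to\infty$, so $\mathcal G=\mathcal G(K^{-1/48})$ satisfies $P(\mathcal G)\to1$. By Lemma 1, it suffices to show that, for every $h'<h$,

$$P^*(\{\Gamma_T<h'\}\cap\mathcal G)\to0.\tag{A.10}$$

The set $\mathcal J=\{j\le n:b_j<K^{-1/3}\}$ is nonrandom under $P^*$. By passing to subsequences, we may assume that $|\mathcal J|/n\to\nu\in[0,1]$.

*Case 1: $\nu>0$.* On $\mathcal G$, for large $T$, at least $\nu n/3$ indices in $\mathcal J$ satisfy both $j\ge\nu n/2$ and $|\xi_j|\ge K^{-1/48}$. By Lemma A.1(c),

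$$\Gamma_T\ge\frac{\nu}{3C_{\nu/2}}K^{-1/8}\min\{hK^{1/6-1/48},\sqrt n\}\to\infty,$$

because $1/6-1/48-1/8>0$ and $n/K\to\infty$. This proves (A.10).

*Case 2: $\nu=0$.* Lemma 2(b) with $L=1$ gives

$$\frac1n\sum_{j=1}^n(1-r_j)\le\frac{|\mathcal J|}n+4hK^{-1/6}\to0.\tag{A.11}$$

Fix $a\in(0,1/3)$. By (A.8), for large $T$ and all $1\le i<j\le n$ with $j-i\ge an$,

$$\log\frac{U_j}{U_i}\ge(an-|\mathcal J|)\log\Big(1+\frac{K^{2/3}}N\Big)\ge\frac a2K^{2/3}.\tag{A.12}$$

This has two consequences. First, $\log(V_j/V_i)\ge aK^{2/3}/2-3h\sqrt K\to\infty$ for such pairs, so $\delta_j\to0$ uniformly in $j\ge3an$. Since $a$ is arbitrary and $\delta_j\le1$, we obtain $n^{-1}\sum_j\delta_j^2\overset p\to0$.

Second, $E^*[\xi_i\xi_j]=\sqrt{U_i/U_j}$ for $i\le j$, so (A.1) gives $\operatorname{Cov}^*(\xi_i^2,\xi_j^2)\le2U_i/U_j$. Let $k_j\in[0,3/2]$ be any weights that are nonrandom under $P^*$. By (A.12), the variance of $n^{-1}\sum_jk_j\xi_j^2$ is at most $Ca+o(1)$ for every $a$. Hence,

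$$\frac1n\sum_{j=1}^nk_j(\xi_j^2-1)\overset p\to0.\tag{A.13}$$

Next, Lemma A.1(c) implies

$$|\gamma_j^2-\xi_j^2|\le\delta_j^2+(1-r_j)\xi_j^2+o(1)(1+\xi_j^2)+n^{-1/2}\xi_j^4 .$$

Together with (A.11) and (A.1), this yields

$$\frac1n\sum_{j=1}^n|\gamma_j^2-\xi_j^2|\overset p\to0.\tag{A.14}$$

By (A.13) and (A.14), $n^{-1}\sum_{i\le rn}\gamma_i^2\overset p\to r$ for each $r\in[0,1]$, and the convergence is uniform by monotonicity. With probability tending to one, $n-\sum_{i\le j}\gamma_i^2$ therefore lies in $[(n-j)/2,2(n-j)]$ for all $j\le(1-a)n$. By induction on $j$, we then have $|g_j|=\gamma_j$ for all these indices.

Now take $k_j=(3-\min\{b_j,3\})/2$ for $an\le j\le(1-a)n$, and $k_j=0$ otherwise. The tangent inequality $b^{-1/2}\ge(3-b)/2$ gives $b_j^{-1/2}\ge k_j$. By (A.1), $\max_j|\xi_j|=o_P(\sqrt n)$. Hence, with probability tending to one,

$$\Gamma_T\ge\frac hn\sum_{j=1}^nk_j\gamma_j|\xi_j|=\frac hn\sum_{j=1}^nk_j+o_P(1).$$

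The last step uses $\big|\gamma_j|\xi_j|-\xi_j^2\big|\le|\gamma_j^2-\xi_j^2|$, together with (A.13) and (A.14).

Finally, Lemma 2(a) with $L=3$ gives

$$\frac1n\sum_{j=1}^nk_j\ge\frac{3(1-2a)-1}2-o(1)=1-3a-o(1).$$

Choosing $a$ with $h(1-3a)>h'$ proves (A.10). ∎

### A.8 Proof of Theorem 5

The upper bounds follow from Theorems 1(b) and 2, since the Gaussian submodels used there satisfy Assumptions 1 and 2.

For the lower bounds, take $B=\lceil\sqrt{(\Lambda^2+\log T)T/K}\,\rceil$, which satisfies Assumption 3. Let $0<\alpha'<\alpha$. By Theorem 4(a), the test that rejects for $\tau<z_{\alpha'}$ has size at most $\alpha$ for all large $T$. Theorem 4(b) at level $\alpha'$ completes part (a). Theorem 4(c) gives $\liminf_T\Pi_T(h)\ge\Phi(z_{\alpha'}+h)$, and letting $\alpha'\uparrow\alpha$ completes part (b). ∎

### A.9 Proof of Theorem 6

We argue without conditioning. Let $q_j=\sum_{t\in I_j}\sigma_t^2\ge B$, and define

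$$\zeta_j=\frac{y_{jB}-y_{(j-1)B}}{\sqrt{q_j}},\qquad\chi_j=\sqrt{\frac{q_j}{\max\{\hat Q_j,q_j/4\}}}-1,\qquad e_j=\zeta_j(1+\chi_j).$$

Since $\rho=1$, each $e_j$ depends only on the errors in block $j$. By (A.2), $P(Q_j\le q_j/2)\le e^{-B/(8\kappa R^4)}$. Moreover, $|\hat Q_j^{1/2}-Q_j^{1/2}|\le\Lambda_j=o(\sqrt B)$. Hence, $e_j=\hat e_j$ for all $j$ with probability tending to one.

The variable $\zeta_j$ has unit variance, a bounded fourth moment, and $|E[\zeta_j]|\le\Lambda_j/\sqrt B$. Furthermore,

$$|\chi_j|\le\min\big\{1,\ 2|Q_j/q_j-1|+2\Lambda_j/\sqrt B\big\},$$

so that $E[\chi_j^4]\le E[\chi_j^2]\le C(1+\Lambda_j)^2/B$. Together with the Cauchy–Schwarz inequality, this gives, uniformly in $j$,

$$E[e_j^4]\le C,\qquad\operatorname{Var}[e_j]\to1,\qquad|E[e_j]|\le C(1+\Lambda_j)/\sqrt B .$$

Since $n/B\le T/B^2\to0$ and $\Lambda/\sqrt B\to0$, Lemma A.2 applies with $\mu=C/\sqrt B$ and $\mu_j=C\Lambda_j/\sqrt B$. ∎
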